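# Task-Aware Graph Learning Without a Trade-off: Exact Minimax Risks for Deep Precision Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precision Neural Networks (PNNs) are graph neural networks that operate on the inverse covariance of their input. Learning this graph together with the task works well in experiments, but existing guarantees treat the task only as a source of bias. We determine how much the labels can gain. The features are Gaussian on an unknown graph with $N$ nodes and degree at most $d$, and node labels come from an unknown PNN of any fixed depth and width. We find the exact asymptotic minimax risks of prediction and of graph recovery, and show that one polynomial-time procedure attains both. The network need not be monotone or identifiable. With $T$ samples and noise variance $\sigma^2$, the optimal excess risk per node is asymptotically at most $\sigma^2 d\log N/T$ for every architecture. Task-agnostic pipelines instead pay for the sensitivity of the network to its graph, which can be exponential in the depth.

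## I. Introduction

Brain, financial and sensor data rarely come with a graph, so relations among variables must be inferred from the training samples. CoVariance Neural Networks (VNNs) [2], [3] run a graph neural network (GNN) on a covariance estimate. Cavallo, Rey, Marques and Isufi [1] use a sparse precision matrix instead, and their method PNN-Joint estimates it together with the network weights. In their experiments, labels improve both the predictions and the recovered graph. Their central claim is that these two goals are compatible.

The available theory does not explain this. The bound in [1, Theorem 1] is the graphical lasso error plus a task-induced bias. The output bound in [1, Proposition 3] multiplies it by $LF^{L-1}$ for depth $L$ and width $F$. It is therefore open how much labels can gain, whether one estimator can obtain the full gain for both goals, and whether it can be computed. The difficulty is that a deep network is nonconvex in its graph, its Jacobian may be singular, and its weights may be unidentifiable.

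We answer the three questions by isolating the edges that dominate the error. The features reveal all strong edges. What remains are weak edges between distant parts of the strong graph. Such an edge leaves one trace in the features and another in the labels. The two informations add, and the threshold for locating the edge is a total of $2\log N/T$. Our contributions are as follows.

**(C1) Exact risks.** We give formulas for the minimax risks of prediction and graph recovery under a deep PNN.

**(C2) No trade-off.** One polynomial-time estimator attains both risks without knowing the weights. The lower bounds hold even when the weights are known.

**(C3) Separation.** Task-aware learning beats every task-agnostic pipeline whenever the task is sensitive to hidden edges. The factor $LF^{L-1}$ can be forced on such pipelines, and it disappears under task-aware learning.

**(C4) Graph recovery.** We give a necessary and sufficient condition for labels to improve the minimax graph error. For analytic activations it holds for almost all weights.

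The results are asymptotic in $N$, with the degree, architecture and noise level fixed. Our estimator differs from PNN-Joint, whose optimality we do not claim. Proofs appear in the appendices.

## II. Preliminaries

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_\infty$ for the maximum absolute row sum. The matrix $E_{kl}$ has a single one at position $(k,l)$, and $V_\Omega$ is the restriction of $V$ to a set $\Omega$ of index pairs.

### A. Precision Neural Networks

A PNN maps $X^{(0)}=x\in\mathbb R^N$ to $\Phi(x,\Theta,w)=X^{(L)}\in\mathbb R^N$ through

$$Z^{(\ell)}=\sum_{k=0}^K\Theta^kX^{(\ell-1)}W_k^{(\ell)},\qquad X^{(\ell)}=\phi_\ell(Z^{(\ell)}).$$

The hidden widths are arbitrary, and the weights $w=\{W_k^{(\ell)}\}$ lie in a compact box $\mathcal W$. By the chain rule, the derivative with respect to the graph in a direction $V$ is

$$J[V](x)=\sum_\alpha B^\alpha(x)\,V\,a^\alpha(x). \tag{1}$$

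Here $\alpha=(\ell,f,k,j)$ with $0\le j<k$ indexes the occurrences of $\Theta$, and

$$a^\alpha=\Theta^jX^{(\ell-1)}_{\cdot f},\qquad B^\alpha=\sum_g[W_k^{(\ell)}]_{fg}\,\frac{\partial\Phi}{\partial Z^{(\ell)}_{\cdot g}}\,\Theta^{k-1-j}.$$

Let $\bar a^\alpha$ be the mean of $a^\alpha(x)$ for $x\sim\mathcal N(0,\Theta^{-1})$. We write $J^\circ$ for (1) with $a^\alpha-\bar a^\alpha$ in place of $a^\alpha$. Both are defined for every square matrix $V$. A subscript $w$ indicates the weights, and no subscript means the true weights $w_0$.

### B. Data Model and Risks

Fix $d\ge1$ and $0<\mu_-<\mu_+$, and let $\mu_c=(\mu_-+\mu_+)/2$. Let $\mathcal G_N$ contain the symmetric $N\times N$ matrices with spectrum in $[\mu_-,\mu_+]$ and at most $d$ nonzero off-diagonal entries per row.

**Assumption 1.** We observe $T$ independent pairs

$$x\sim\mathcal N(0,\Theta_0^{-1}),\qquad y=\Phi(x,\Theta_0,w_0)+\sigma\zeta,$$

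where $\zeta\sim\mathcal N(0,\mathbf I)$ is independent of $x$ and $\sigma>0$. Only $\Theta_0\in\mathcal G_N$ and $w_0\in\mathcal W$ are unknown. As $N\to\infty$, $T$ is at most polynomial in $N$ and $\tau:=\sqrt{\log N/T}\to0$. All other parameters, including $w_0$, are fixed.

**Assumption 2.** Each $\phi_\ell$ either has a bounded, uniformly continuous derivative or is a (leaky) ReLU. In the second case, every preactivation $z$ of that layer at $w_0$ satisfies $\Pr(|z|\le s)\le\omega(s)$, for all $\Theta\in\bigcup_N\mathcal G_N$ and $x\sim\mathcal N(0,\Theta^{-1})$. The function $\omega$ is known and $\omega(0+)=0$.

The first case covers the identity, tanh, softplus and GELU, with no condition on the weights. The second covers, for example, a first ReLU layer whose frequency responses have no zero in $[\mu_-,\mu_+]$.

Let $f_0=\Phi(\cdot,\Theta_0,w_0)$. For a fresh input $x$, the two risks are

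$$\mathcal R_{\rm task}=\tfrac1N\mathbb E\|\hat f(x)-f_0(x)\|_2^2,\qquad \mathcal R_{\rm graph}=\tfrac1N\mathbb E\|\hat\Theta-\Theta_0\|_F^2 .$$

## III. The Information in a Hidden Edge

### A. Links

Take two independent copies of a graph $\Theta\in\mathcal G_p$, with features $x$ and $x'$. A *link* is a nonzero matrix $D\in\mathbb R^{p\times p}$ of weak edges from the first copy to the second. Define

$$S_1(D)=\mathbb E\Big\|\sum_\alpha B^\alpha(x)\,D\,\big(a^\alpha(x')-\bar a^\alpha\big)\Big\|_2^2 .$$

The *feature information*, *task sensitivity* and *total information* of the link are

$$I_x(D)=\operatorname{tr}(\Theta^{-1}D\Theta^{-1}D^\top),\qquad S(D)=S_1(D)+S_1(D^\top),\qquad I(D)=I_x(D)+\frac{S(D)}{\sigma^2}.$$

The means $\bar a^\alpha$ are removed because their effect on each copy can be learned without knowing where the link leads.

### B. Motifs

A *motif* consists of a graph $\Theta\in\mathcal G_p$, of any size $p$, and links $D_1,\dots,D_q$ that respect the degree bound. That is, for each node $k$, its degree in $\Theta$ plus the numbers of nonzeros in row $k$ and in column $k$ of all the links is at most $d$. In particular, $q\le dp/2$. With suprema over all motifs, set

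$$\kappa_{\rm task}=\sup\frac2p\sum_{c=1}^q\frac{S(D_c)}{I(D_c)},\qquad
\kappa_{\rm graph}=\sup\frac2p\sum_{c=1}^q\frac{2\|D_c\|_F^2}{I(D_c)},\qquad
\kappa_{\rm agn}=\sup\frac2p\sum_{c=1}^q\frac{S(D_c)}{I_x(D_c)}. \tag{2}$$

Each sum is the loss per node, in units of $\tau^2$, from missing links that lie exactly at the detection threshold.

## IV. Estimation Algorithm

Fix a small $\epsilon>0$ and a large constant $C_2$. With a still larger constant $C_1$, set

$$\rho=C_1\epsilon^{-1/2},\qquad m=\lceil C_1\epsilon^{-2}\rceil,\qquad \delta=\frac{\epsilon^2}{m\rho^2},\qquad R=\lceil C_1\log(1/\delta)\rceil .$$

Let $\mathcal W_T$ be a grid in $\mathcal W$ of mesh $1/T$. Let $\mathcal W_\delta$ be a grid independent of $N$, fine enough to contain a point $w_*$ at which all entries of $a^\alpha,B^\alpha$ are within $\delta$ in $L^4$ of those at $w_0$ (see Lemma 1). Split the data into five batches. Batches 1, 2, 4 and 5 have size $\lfloor\epsilon T\rfloor$, and batch 3 has the rest.

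**Step 1 (Pilot).** On batch 1, compute the CLIME estimator [4] with parameter $\beta=C_2\epsilon^{-1/2}\tau$. Delete its off-diagonal entries of magnitude at most $4\mu_+\sqrt{d+1}\,\beta$. Shrink the result toward $\mu_c\mathbf I$ just enough to put its spectrum in $[\mu_-,\mu_+]$, and call it $\bar\Theta$. If it is not in $\mathcal G_N$, use $\bar\Theta=\mu_c\mathbf I$.

On batch 2, for each node $u$ separately, let $\bar f_u$ be the least squares fit of $y_u$ among $\{\Phi_u(\cdot,\bar\Theta,w):w\in\mathcal W_T\}$. From now on, distances, derivatives and informations refer to $\bar\Theta$.

**Step 2 (Screening with the features).** With $\hat\Sigma$ the sample covariance of batch 3, compute

$$\hat\Delta=\bar\Theta-\bar\Theta\hat\Sigma\bar\Theta,\qquad U=\{(k,l):|\hat\Delta_{kl}|\ge\epsilon\tau\}.$$

Call $(k,l)$ and $(k',l')$ *adjacent* if $\operatorname{dist}(k,k')\le R$ and $\operatorname{dist}(l,l')\le R$. A *cluster* is a connected set of pairs. It is *remote* if it has fewer than $m$ pairs and each of its row indices is at distance more than $R$ from each of its column indices.

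**Step 3 (Testing with the labels).** Let $G_w(D)$ be the average over batch 3 of the score

$$\langle D,\bar\Theta^{-1}\rangle-x^\top Dx+\sigma^{-2}\big\langle y-\bar f(x),\,J_w^\circ[D+D^\top](x)\big\rangle. \tag{3}$$

A remote cluster is *significant* if some $D$ supported on it and some $w\in\mathcal W_\delta$ satisfy

$$G_w(D)>\sqrt2\,(1+10\epsilon)\,\tau\sqrt{I_w(D)}. \tag{4}$$

Let $\Gamma$ be the union of the remote components of $U$ that are not significant, and let $\Omega=U\setminus\Gamma$. Both sets are symmetric. Project $\hat\Delta$ in Frobenius norm onto the symmetric matrices supported on $\Omega$ with $\|\cdot\|_\infty\le\rho\tau$. Add the result to $\bar\Theta$ to obtain $\hat\Theta$.

**Step 4 (Weights).** For each $w\in\mathcal W_T$, group the nodes $l$ by rounding the vector $([\bar a_w^\alpha]_l)_\alpha$ to multiples of $\delta$. Let $\Pi$ average within the groups, and let $\Pi^\perp=\mathbf I-\Pi$. On batch 4, solve the convex program

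$$Q_w=\arg\min_Q\sum_t\|y_t-\Phi(x_t,\hat\Theta,w)-J_w[Q](x_t)\|_2^2\quad\text{s.t.}\quad Q=Q^\top,\ \ \Pi^\perp Q\Pi^\perp=0,\ \ \|Q\|_\infty\le6\rho\tau. \tag{5}$$

Choose $\hat w$ by least squares on batch 5 among the networks $\Phi(\cdot,\hat\Theta+Q_w,w)$. Return $\tilde\Theta=\hat\Theta+Q_{\hat w}$ and $\hat f=\Phi(\cdot,\tilde\Theta,\hat w)$.

The correction $Q_w$ has bounded rank and restores the mean effect of the edges that were not found. The procedure uses convex programs, grid searches, quadratic forms of bounded size for (4), and Gaussian integrals of bounded dimension. Inverse-polynomial accuracy suffices for these, so the running time is polynomial in $N$. Its exponent grows with the number of weights.

## V. Theoretical Analysis

Assumptions 1 and 2 hold throughout.

### A. Exact Risks of Task-Aware Learning

**Theorem 1.** *Let $\star\in\{\mathrm{task},\mathrm{graph}\}$.*

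*(i) There is a constant $C$ such that, for all small $\epsilon$, the output $(\tilde\Theta,\hat f)$ of Section IV satisfies*

$$\limsup_{N\to\infty}\ \frac{T}{\log N}\sup_{\Theta_0\in\mathcal G_N}\mathcal R_\star\le\kappa_\star+C\epsilon .$$

*(ii) Every estimator, even one that knows $w_0$ and has unlimited computation, satisfies*

$$\liminf_{N\to\infty}\ \frac{T}{\log N}\sup_{\Theta_0\in\mathcal G_N}\mathcal R_\star\ge\kappa_\star .$$

The same matrix $\tilde\Theta$ is thus optimal as an estimate of the precision and as the graph of a predictor. To leading order, giving up one goal cannot improve the minimax risk of the other, and not knowing the weights costs nothing.

### B. The Cost of a Task-Agnostic Graph

Call a predictor *task-agnostic* if it is a function of the training features and of $o(N\log N)$ bits computed from all the data. This includes any network that runs on a graph estimated from the features and has $o(N)$ trained weights of $O(\log N)$ bits each. Examples are VNNs and PNNs on the graphical lasso estimate.

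**Theorem 2.** *Every task-agnostic predictor satisfies*

$$\liminf_{N\to\infty}\ \frac{T}{\log N}\sup_{\Theta_0\in\mathcal G_N}\mathcal R_{\rm task}\ge\kappa_{\rm agn},$$

*and this bound is sharp when all activations are odd. Moreover,*

$$\kappa_{\rm task}\le\frac{d\sigma^2\,\kappa_{\rm agn}}{d\sigma^2+\kappa_{\rm agn}}\le d\sigma^2 . \tag{6}$$

Task-aware learning is therefore strictly better whenever $\kappa_{\rm agn}>0$. The last bound in (6) involves neither the architecture nor the weights. A network that amplifies the error from a missing edge also amplifies the evidence for that edge, and the two effects cancel.

### C. When Labels Improve the Graph

Applying Theorem 1 to the zero network gives the graph constant $2d\mu_+^2$ for unlabeled data. Let $S_*$ be the sensitivity of a unit edge between two isolated nodes with diagonal entry $\mu_+$.

**Proposition 1.** *We have $\kappa_{\rm graph}<2d\mu_+^2$ if and only if $S_*>0$. If $K\ge1$ and the activations are real analytic and nonconstant, then $S_*>0$ for Lebesgue-almost every $w_0$.*

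Since $S_*>0$ implies $\kappa_{\rm agn}>0$, labels strictly improve both goals for almost every such network.

### D. Precision Filters

For linear networks the suprema in (2) have closed forms.

**Proposition 2.** *Let $\Phi(x,\Theta,w_0)=h(\Theta)x$ for a polynomial $h$, and define*

$$\Lambda(\mu,\nu)=(\mu+\nu)\Big(\frac{h(\mu)-h(\nu)}{\mu-\nu}\Big)^2,$$

*extended by continuity to $\mu=\nu$. With maxima over $[\mu_-,\mu_+]^2$,*

$$\kappa_{\rm agn}=d\max\Lambda,\qquad \kappa_{\rm task}=d\max\frac{\Lambda}{1+\Lambda/\sigma^2},\qquad \kappa_{\rm graph}=d\max\frac{2\mu\nu}{1+\Lambda/\sigma^2}.$$

The first inequality in (6) is thus an equality for filters. As an example, take $\mu_+=1$, identity activations, hidden width $F$, and every filter equal to $\Theta$. Then $h(\mu)=F^{L-1}\mu^L$, and

$$\kappa_{\rm agn}=2d\,(LF^{L-1})^2,\qquad \kappa_{\rm task}<d\sigma^2 .$$

The amplification factor of [1, Proposition 3] is unavoidable for task-agnostic learning in this example, and the gain from task awareness is exponential in $L$ when $F\ge2$.

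Proposition 2 also limits the interpretation of learned graphs. As $\sigma\to0$, the constant $\kappa_{\rm task}$ always vanishes, while $\kappa_{\rm graph}$ vanishes only if $h'$ has no zero in $[\mu_-,\mu_+]$. Accurate prediction alone does not certify the graph.

## VI. Related Work

Joint learning of a graph and a predictor has been studied through bilevel programs [5] and graph denoising [6], [7]. Task-based priors for topology inference, with convergence to stationary points, appear in [8]. The closest work is [1], which introduced the model and bounded the harm that the task can do to the estimate. Risk bounds for GNN regression on a known graph are given in [9]. To our knowledge, no earlier work determines the minimax risk of a deep GNN on an unknown graph.

Without labels, optimal rates for sparse precision matrices are known [10], and $\hat\Delta$ is the debiasing correction of [11]. The threshold $2\log N$ comes from the theory of sparse normal means [12]. Steps 2 and 3 follow the screen-and-clean principle [13]. The idea of testing small connected groups along a sparse Gram matrix is due to graphlet screening [14], which treats Hamming loss in linear regression. Here the design comes from an unknown nonlinear network and its Gram matrix can be dense, which requires the centering in (3) and the correction (5).

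Our lower bound is related to all-or-nothing results for planted matchings and hidden weighted graphs [15], [16]. Those models have independent edge observations. In ours, a link also shifts the outputs at both endpoints, and the reference model must preserve these shifts.

## VII. Conclusion

We determined the minimax risks of prediction and graph recovery for deep PNNs on bounded-degree graphs and attained both with one polynomial-time estimator. Task awareness replaces the network's sensitivity by at most the label noise in the leading term of the prediction risk. The lower-order terms decay slowly and depend on the architecture, so we make no finite-size performance claim. Growing degree, graph-level labels, and task graphs that differ from the precision remain open.

## Appendix A. Auxiliary Lemmas

Constants $C,c$ do not depend on $N$, $T$ or $\epsilon$. The symbols $O,o,O_P,o_P$ refer to $N\to\infty$. They may depend on $\epsilon$ and are uniform over graphs.

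Fix $\bar\Theta\in\mathcal G_N$, and let $\bar\Sigma=\bar\Theta^{-1}$, $\bar{\mathbb P}=\mathcal N(0,\bar\Sigma)$ and $r=LK$. A function is *local at $u$* if it depends only on coordinates within distance $r$ of $u$. A law $\mathcal N(0,\Theta^{-1})$ is *nearby* if $\|\Theta-\bar\Theta\|_\infty=O(\tau)$. Its marginals on boundedly many coordinates are within $o(1)$ of those of $\bar{\mathbb P}$ in total variation. Hence products of boundedly many uniformly sub-Gaussian local functions have the same expectation, up to $o(1)$, under all nearby laws.

**Lemma 1.** *The following hold under nearby laws, for fixed $p<\infty$ and $w\in\mathcal W$.*

*(a) The entry $B^\alpha_{uk}$ is local at $u$ and vanishes if $\operatorname{dist}(u,k)>r$, and $\|B^\alpha(x)\|_2\le C$. The entry $a^\alpha_l$ is local at $l$ and uniformly sub-Gaussian. For every $V$,*

$$\bar{\mathbb E}\|J_w^\circ[V]\|_2^2\le C\|V\|_F^2,\qquad \mu_+^{-2}\|V\|_F^2\le I_x(V)\le I_w(V)\le C\|V\|_F^2. \tag{7}$$

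*(b) For symmetric $\Theta$ with bounded $\|\Theta\|_\infty$, the map $\Phi$ is $C$-Lipschitz in $x$, and $(\Theta,w)\mapsto\Phi_u$ is Lipschitz into $L^p$, using $\|\cdot\|_\infty$ for $\Theta$. For symmetric $V$ with $\|V\|_\infty=O(\tau)$,*

$$\max_u\|\Phi_u(\cdot,\bar\Theta+V,w_0)-\Phi_u(\cdot,\bar\Theta,w_0)-J[V]_u\|_{L^p}=o(\tau). \tag{8}$$

*As $w\to w_0$, the entries of $a_w^\alpha,B_w^\alpha$ converge in $L^p(\bar{\mathbb P})$, uniformly over entries and graphs.*

*(c) Uniformly over $\|V\|_\infty=O(\tau)$, the mean of $\|J_w[V]\|_2^2$ and its average over $\lfloor\epsilon T\rfloor$ samples are within $o_P(N\tau^2)$ of $\bar{\mathbb E}\|J_w[V]\|_2^2$.*

*Proof.* Each layer reaches $K$ hops and has bounded derivatives, and $\|\bar\Theta\|_\infty\le\mu_+\sqrt{d+1}$. Induction over layers gives locality, the bound on $B^\alpha$, and the Lipschitz property of $a^\alpha$ and $\Phi$ in $x$. Their entries are bounded at $x=0$, so they are sub-Gaussian. The Gaussian Poincaré inequality gives $\operatorname{Cov}(a^\alpha)\preceq C\mathbf I$, which yields (7).

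For (b), Minkowski's inequality gives $\max_u\|(Vv)_u\|_{L^p}\le\|V\|_\infty\max_l\|v_l\|_{L^p}$. Induction then gives the Lipschitz bound in $(\Theta,w)$ for all preactivations and outputs. If a preactivation moves from $z$ to $z+\eta$, the error in linearizing $\phi_\ell$ is at most

$$|\eta|\sup_{|s|\le|\eta|}|\phi_\ell'(z+s)-\phi_\ell'(z)|.$$

The supremum is bounded. By Assumption 2, it tends to zero in probability when $\eta$ does. Hölder's inequality and induction give (8). The same observation gives the continuity of the factors $\phi'_\ell(z)$, and hence of $B_w^\alpha$.

For (c), put $\psi_{ukl}=\sum_\alpha B^\alpha_{uk}a^\alpha_l$. Then $J_w[V]_u^2=\sum V_{kl}V_{k'l'}\psi_{ukl}\psi_{uk'l'}$, where $k,k'$ are within distance $r$ of $u$. For each $u$, the coefficients have absolute sum $O(\tau^2)$. The $O(N^3)$ products are uniformly subexponential. By Bernstein's inequality and $T/\log N\to\infty$, their means and averages are all within $o_P(1)$ of their $\bar{\mathbb P}$-means. ∎

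We use the same symbols for quadratic forms and their bilinear forms. A superscript $w,w'$ means that the first argument uses weights $w$ and the second uses $w'$. Thus

$$S_1^{w,w'}(E_{kl},V)=\sum_{u,k',l',\alpha,\alpha'}V_{k'l'}\ \bar{\mathbb E}\big[B^\alpha_{w,uk}B^{\alpha'}_{w',uk'}\big]\ \operatorname{Cov}_{\bar{\mathbb P}}\big(a^\alpha_{w,l},a^{\alpha'}_{w',l'}\big). \tag{9}$$

Only $u,k'$ within distance $2r$ of $k$ contribute, so the coefficients $V_{k'l'}$ in (9) have absolute sum at most $C\|V\|_\infty$.

**Lemma 2.** *Under nearby laws and for large $N$:*

*(a) Functions of two coordinate sets at distance at least $R/3$ have correlation at most $\delta$ in magnitude.*

*(b) If $\operatorname{dist}(k,l)>R$, then $\mathbb E\langle J_w^\circ[E_{kl}],J_{w'}^\circ[V]\rangle$ is within $C\delta\|V\|_\infty$ of $S_1^{w,w'}(E_{kl},V)$.*

*(c) If no nonzero entry of $V$ is adjacent to $(k,l)$, then $|S_1^{w,w'}(E_{kl},V)|$ and $|I^{w,w'}(E_{kl},V)|$ are at most $C\delta(\|V\|_\infty+\|V^\top\|_\infty)$.*

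*Proof.* As in [17], we approximate the inverse by polynomials. The Neumann series shows that $\bar\Sigma$ is within $C(1-\mu_-/\mu_+)^j$, in spectral norm, of a polynomial of degree $j$ in $\bar\Theta$. This bounds the cross-covariance of sets at distance more than $j$, up to $O(\tau)$ for nearby laws. The maximal correlation of two jointly Gaussian vectors equals their largest linear canonical correlation [18]. This proves (a).

For (b), expand the expectation as in (9). Under $\bar{\mathbb P}$, each term differs from its counterpart by $V_{k'l'}$ times the mean of a product of three centered functions, local at $u$, $l$ and $l'$. Since $\operatorname{dist}(u,l)>R-r$, one of $u,l$ is at distance at least $(R-r)/2$ from both other nodes. As $R\ge15r$, part (a) bounds this mean by $C\delta$. Changing to a nearby law adds $o(1)$.

For (c), every contributing term of (9) has $\operatorname{dist}(l,l')>R$, so its covariance is at most $C\delta$. The transposed form is treated in the same way. Finally, $I_x(E_{kl},V)=(\bar\Sigma V\bar\Sigma)_{kl}$, which vanishes when $\bar\Sigma$ is replaced by its approximation of degree $R$. ∎

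**Lemma 3.** *Let $y=g_0(x)+\sigma\zeta$ have any output dimension, with $x$ as in Assumption 1. Let $\mathcal F$ be a class of size polynomial in $N$, and let $g_0$ and all members of $\mathcal F$ be $C$-Lipschitz. With probability $1-o(\tau^2)$, least squares on $n=\lfloor\epsilon T\rfloor$ samples satisfies*

$$\|\hat g-g_0\|_{L^2}\le\min_{g\in\mathcal F}\|g-g_0\|_{L^2}+C\epsilon^{-1/2}\tau .$$

*Proof.* Let $t=C\sqrt{\log N/n}$ and let $g^*$ attain the minimum. The empirical norm $\|g-g_0\|_n$ is a $C/\sqrt n$-Lipschitz function of the inputs. By Gaussian concentration, it is within $t$ of $\|g-g_0\|_{L^2}$ for all $g\in\mathcal F$. Gaussian tails also give $\langle\zeta,g-g^*\rangle_n\le t\|g-g^*\|_n$ for all $g$. Both events fail with arbitrarily small polynomial probability. With $u=\|\hat g-g_0\|_n$ and $v=\|g^*-g_0\|_n$, optimality gives $u^2\le v^2+2\sigma t(u+v)$. Hence $u\le v+2\sigma t$. ∎

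## Appendix B. Proof of Theorem 1(i)

**Pilot.** By [4, Theorem 6], CLIME has entrywise error at most $4\|\Theta_0\|_\infty\beta$ whenever the sample covariance has entrywise error at most $\beta/\|\Theta_0\|_\infty$. By Bernstein's inequality, this event has probability $1-o(\tau^2)$. Thresholding then removes all false edges, and the shrinkage moves the matrix by at most $C\beta$ in $\|\cdot\|_\infty$. Put $\Delta=\Theta_0-\bar\Theta$. Applying also Lemmas 1(b) and 3 at every node, we have with probability $1-o(\tau^2)$

$$\operatorname{supp}\bar\Theta\subseteq\operatorname{supp}\Theta_0,\qquad \|\Delta\|_\infty\le\rho\tau,\qquad \max_u\|\bar f_u-\Phi_u(\cdot,\bar\Theta,w_0)\|_{L^2}\le C\rho\tau. \tag{10}$$

We condition on batches 1 and 2 and assume (10). The true law is then nearby.

**Means of the statistics.** The identity $\Theta_0^{-1}=\bar\Sigma-\bar\Sigma\Delta\bar\Sigma+\bar\Sigma\Delta\Theta_0^{-1}\Delta\bar\Sigma$ gives $\mathbb E\hat\Delta=\Delta-\Delta\Theta_0^{-1}\Delta$. Each entry of $\hat\Delta-\Delta$ thus has bias $O(\tau^2)$ and variance $O(1/T)$. The largest entry is $O_P(\tau)$.

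By (8) and (10),

$$(f_0-\bar f)_u=J^\circ[\Delta]_u+b_u+o(\tau)\quad\text{in }L^2,\qquad b_u=\Phi_u(\cdot,\bar\Theta,w_0)-\bar f_u+\sum_\alpha(B^\alpha\Delta\bar a^\alpha)_u .$$

The function $b_u$ is local at $u$ and has $L^2$ norm at most $C\rho\tau$. Let $\operatorname{dist}(k,l)>R$. The factors $a^\alpha_w-\bar a^\alpha_w$ have entries of mean $o(1)$, so by Lemma 2(a) the $b_u$ contribute at most $C\delta\rho\tau$ to $\mathbb EG_w(E_{kl})$. Lemma 2(b) handles $J^\circ[\Delta]$, and the identity above handles the feature term of (3). Therefore

$$\big|\mathbb EG_w(E_{kl})-I^{w,w_0}(E_{kl},\Delta)\big|\le C\delta\rho\tau. \tag{11}$$

For $w=w_*$, formula (9) allows us to replace $I^{w_*,w_0}$ by $I$.

**False edges.** Let $\mathcal H$ contain the pairs whose two coordinates are within distance $2mR$ of those of some pair in $\operatorname{supp}\Theta_0$, diagonal included. Then $|\mathcal H|=O(N)$, and $\mathcal H$ contains every non-remote cluster with fewer than $m$ pairs. So each pair in $\Omega\setminus\mathcal H$ belongs to a cluster that is not adjacent to $\operatorname{supp}\Delta$ and is of one of two kinds:

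1. It has $m$ pairs, all in $U$.
2. It is remote and significant.

There are $O(N^2)$ clusters with at most $m$ pairs. We bound the two probabilities for a fixed one.

In the first case, some sign matrix $M$ on the cluster satisfies $\langle M,\hat\Delta-\mathbb E\hat\Delta\rangle\ge m\epsilon\tau/2$. The left side averages centered Gaussian quadratic forms with subexponential norm at most $C\|M\|_F=C\sqrt m$. The probability is at most $2^mN^{-cm\epsilon^2}=O(N^{-3})$.

In the second case, fix $w$ and a matrix $D$ on the cluster with $I_w(D)=1$. By (7), its entries have absolute sum at most $C\sqrt m$. Then (11) and Lemma 2(c) give $|\mathbb EG_w(D)|\le C\sqrt m\,\delta\rho\tau\le\epsilon\tau$.

We next bound the variance of (3). Its part involving $f_0-\bar f$ is $o(1)$ in $L^2$, by (10) and the uniform moment bounds. Its feature and noise parts are uncorrelated. The row and column indices of $D$ are far apart, so $S_1^{w,w}(D,D^\top)=0$ and $|\operatorname{tr}(\bar\Sigma D\bar\Sigma D)|\le C\delta$. By Lemma 2(b), the variance is at most $I_w(D)+Cm\delta+o(1)\le1+\epsilon$.

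The score has subexponential norm $O(1)$. Its centered log-moment generating function at $\lambda=O(\tau)$ is therefore at most $(1+2\epsilon)\lambda^2/2$. Chernoff's bound on an $\epsilon$-net of $\{I_w(D)=1\}$, for each $w\in\mathcal W_\delta$, bounds the probability of (4) by

$$O(1)\exp\Big(-(1-4\epsilon)\frac{[\sqrt2(1-\epsilon)(1+10\epsilon)-\epsilon]^2}{2(1+2\epsilon)}\log N\Big)=O(N^{-1-\epsilon}).$$

It follows that $|\Omega\setminus\mathcal H|=O_P(N^{1-\epsilon})$, and

$$\|(\hat\Delta-\Delta)_{\Omega\cup\mathcal H}\|_F^2=O_P\big(N/T+N\tau^4+N^{1-\epsilon}\tau^2\big)=o_P(N\tau^2). \tag{12}$$

The matrix $\Delta_\Omega$ is feasible for the projection in Step 3, so $\|\hat\Theta-\bar\Theta-\Delta_\Omega\|_F=o_P(\sqrt N\tau)$. Outside $U$ we have $|\Delta_{kl}|\le\epsilon\tau+|\hat\Delta_{kl}-\Delta_{kl}|$, and $\Delta$ has at most $(d+1)N$ nonzero entries. With $V=\Theta_0-\hat\Theta$, it follows that with probability $1-o(1)$

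$$\|\Delta_{U^c}\|_F\le C\epsilon\sqrt N\tau,\qquad \|V-\Delta_\Gamma\|_F\le C\epsilon\sqrt N\tau. \tag{13}$$

**Missed edges.** For a component $c\subseteq\Gamma$ and a pair $e\in c\cap\operatorname{supp}\Delta$, put $\eta_e=G_{w_*}(E_e)-I(E_e,\Delta_c)$. Write $\Delta=\Delta_c+\Delta_{U\setminus c}+\Delta_{U^c}$. No pair of $U\setminus c$ is adjacent to $e$. By (11) and Lemma 2(c),

$$|\eta_e|\le|I(E_e,\Delta_{U^c})|+C\delta\rho\tau+|G_{w_*}(E_e)-\mathbb EG_{w_*}(E_e)|.$$

By (7), the squares of the first terms sum to at most $C\|\Delta_{U^c}\|_F^2$. The squares of the last terms, summed over all of $\operatorname{supp}\Delta$, are $O_P(N/T)$. Thus $\|\eta\|_2\le C\epsilon\sqrt N\tau$ with probability $1-o(1)$.

The component $c$ fails (4) at $D=\Delta_c$ and $w=w_*$. Also, (9) and (7) give $I_{w_*}(\Delta_c)\le(1+Cm\delta)I(\Delta_c)$. Since $I(\Delta_c)=G_{w_*}(\Delta_c)-\langle\Delta_c,\eta_c\rangle$ and $\|\Delta_c\|_F\le\mu_+\sqrt{I(\Delta_c)}$, we obtain

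$$\sqrt{I(\Delta_c)}\le\sqrt2\,(1+C\epsilon)\,\tau+\mu_+\|\eta_c\|_2. \tag{14}$$

A remote component differs from its transpose. Choose one from each transposed pair, discard those with $\Delta_c=0$, and let $\sum'$ sum over the chosen components. Their entries are edges of $\Theta_0$ that are absent from $\bar\Theta$. Hence $\bar\Theta$ with these links is a motif of size $N$.

Let $\ell_{\rm task}=S$ and $\ell_{\rm graph}=2\|\cdot\|_F^2$. Both are at most $CI$. Multiply (14) by $\sqrt{\ell_\star(\Delta_c)/I(\Delta_c)}$, and apply Minkowski's inequality and (2). This gives

$$\Big({\sum}'\ell_\star(\Delta_c)\Big)^{1/2}\le(\sqrt{\kappa_\star}+C\epsilon)\sqrt N\tau. \tag{15}$$

**Graph error.** We have $\|\Delta_\Gamma\|_F^2=\sum'\ell_{\rm graph}(\Delta_c)$. Step 4 uses $O(1)$ groups, so every feasible $Q$ has rank $O(1)$ and $\|Q\|_F=O(\tau)$. By (13) and (15), with probability $1-o(1)$,

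$$\|\tilde\Theta-\Theta_0\|_F\le(\sqrt{\kappa_{\rm graph}}+C\epsilon)\sqrt N\tau. \tag{16}$$

**Prediction error.** Summing Lemma 2(b) and 2(c) over the entries of $\Delta_\Gamma$ gives

$$\bar{\mathbb E}\|J^\circ[\Delta_\Gamma]\|_2^2\le{\sum}'S(\Delta_c)+C\delta\rho^2N\tau^2. \tag{17}$$

Condition also on batch 3, and let $w\in\mathcal W_T$ be nearest to $w_0$. Since $\|V\|_\infty\le2\rho\tau$ and $\|\Pi\|_\infty=1$, the matrix

$$Q^*=V-\Pi^\perp V\Pi^\perp=\Pi V+V\Pi-\Pi V\Pi$$

is feasible in (5). Moreover,

$$J[V-Q^*]=J^\circ[V-Q^*]+\sum_\alpha B^\alpha\Pi^\perp V\Pi^\perp\bar a^\alpha,\qquad \|\Pi^\perp\bar a^\alpha\|_2\le2\delta\sqrt N .$$

Combining (7), (13), (15), (17) and Lemma 1(c) yields

$$\|J[V-Q^*]\|_{L^2}\le(\sqrt{\kappa_{\rm task}}+C\epsilon)\sqrt N\tau. \tag{18}$$

Let $\mathcal L(Q)=\|f_0-\Phi(\cdot,\hat\Theta,w)-J_w[Q]\|_{L^2}^2$. By Lemma 1(b), uniformly over feasible $Q$, both $\sqrt{\mathcal L(Q)}$ and $\|f_0-\Phi(\cdot,\hat\Theta+Q,w)\|_{L^2}$ equal $\|J[V-Q]\|_{L^2}+o(\sqrt N\tau)$.

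We claim that the averaged objective in (5) equals $\mathcal L(Q)+o_P(N\tau^2)$ uniformly, up to a term independent of $Q$. Lemma 1(c) handles its quadratic part. The error in its linear part is $\langle Y,Q\rangle$, where $Y$ is symmetric and has centered entries of variance $O(1/T)$. The constraints give

$$|\langle Y,Q\rangle|=|\langle Y\Pi,\,2Q-\Pi Q\rangle|\le3\|Q\|_\infty\sum_k\max_l|(Y\Pi)_{kl}|.$$

Each row of $Y\Pi$ takes $O(1)$ values, and each value is an average of entries of $Y$. The right side is therefore $O_P(N\tau/\sqrt T)=o_P(N\tau^2)$, which proves the claim.

Thus $\mathcal L(Q_w)\le\mathcal L(Q^*)+o_P(N\tau^2)$. By Lemma 3, the final selection adds $O(\tau)$ to the $L^2$ error. With probability $1-o(1)$,

$$\|\hat f-f_0\|_{L^2}\le(\sqrt{\kappa_{\rm task}}+C\epsilon)\sqrt N\tau. \tag{19}$$

**Final bound.** On (10) and the event of Lemma 3 for batch 5, both squared errors are deterministically $O(N\tau^2)$, because $\|\hat\Theta+Q-\Theta_0\|_\infty\le8\rho\tau$ for every feasible $Q$. The complementary event has probability $o(\tau^2)$, and on it both squared errors are $O(N)$. Taking expectations in (16) and (19) completes the proof. ∎

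## Appendix C. Proof of Theorem 1(ii)

Fix a motif $(\Theta;D_1,\dots,D_q)$ of size $p$ and a small $\epsilon$. In this appendix, constants may depend on both. Rescale the links so that $I(D_c)=2/(1+\epsilon)^2$.

**Prior.** Let $n=\lfloor N/((2q+1)p)\rfloor$. Let $\bar\Theta$ consist of $2q+1$ groups of $n$ disjoint copies of $\Theta$, with leftover nodes isolated and of diagonal $\mu_c$. Index the groups by $g\in\mathbb Z_{2q+1}$. The blocks $b=(g,c)$, $1\le c\le q$, correspond to distinct pairs of groups $\{g,g+c\}$.

Given $n\times n$ matrices $M=(M_b)$, let $V(M)$ be the symmetric matrix that joins copy $i$ of group $g$ to copy $j$ of group $g+c$ by $(M_b)_{ij}D_c$. For doubly stochastic matrices $P=(P_b)$, set

$$\Theta_P=\bar\Theta+C\tau(\mu_c\mathbf I-\bar\Theta)+\tau V(P).$$

For large $C$, its spectrum lies in $[\mu_-,\mu_+]$ and its law is nearby. If all $P_b$ are permutation matrices, the motif's degree condition gives $\Theta_P\in\mathcal G_N$. We draw these permutations independently and uniformly.

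If every $M_b$ has zero row and column sums, then $V(M)\bar a^\alpha=0$, so $J[V(M)]=J^\circ[V(M)]$. The copies are independent under $\bar{\mathbb P}$, so cross terms vanish. With $V=V(M)$,

$$\|V\|_F^2=\sum_b2\|M_b\|_F^2\|D_c\|_F^2,\qquad \tfrac12\operatorname{tr}(\bar\Sigma V\bar\Sigma V)=\sum_b\|M_b\|_F^2I_x(D_c),\qquad \bar{\mathbb E}\|J[V]\|_2^2=\sum_b\|M_b\|_F^2S(D_c). \tag{20}$$

A test input carries information about the graph. We therefore add $\lfloor\epsilon T\rfloor$ unlabeled test inputs to the data and average the prediction loss over them.

**The permutations cannot be found.** Fix a block $b$, a possibly randomized estimator of its permutation, and a set $A$ of $s=\lceil\epsilon n\rceil$ rows. We bound the probability that the estimator is correct on all of $A$.

Form $P^A$ from $P$ by replacing the submatrix of $P_b$ on the rows $A$ and their matched columns by the constant $1/s$. The difference has zero row and column sums and squared Frobenius norm $s-1$. The matrix $\Theta_{P^A}$ does not depend on the bijection within this submatrix. If the data were generated from $\Theta_{P^A}$, the estimator would thus be correct on $A$ with probability at most $1/s!$.

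Given $P$, let $\Xi$ be the log-likelihood ratio of the data under $\Theta_P$ against $\Theta_{P^A}$. With $V=V(P-P^A)$, one feature vector contributes a divergence of $\frac{\tau^2}4\operatorname{tr}(\bar\Sigma V\bar\Sigma V)+O(N\tau^3)$. One label contributes $\mathbb E\|\gamma(x)\|_2^2/(2\sigma^2)$, where $\gamma$ is the difference of the two network outputs. By (8), Lemma 1(c) and (20),

$$\mathbb E\,\Xi\le(1+\epsilon)\frac{T\tau^2}2\,s\,I(D_c)+o(N\log N)=\frac{s\log N}{1+\epsilon}+o(N\log N).$$

The centered feature part of $\Xi$ is a Gaussian quadratic form with squared Frobenius norm $O(N\log N)$ and spectral norm $O(\tau)$. The label part is $H^2/(2\sigma^2)+H\xi/\sigma$, where $H^2=\sum_t\|\gamma(x_t)\|_2^2$ and $\xi$ is standard normal given the inputs. The variable $H$ is $C$-Lipschitz in the inputs, and $\mathbb EH^2=O(N\log N)$.

Put $v=s\log N/(1+\epsilon/2)$. Bernstein's inequality and Gaussian concentration give $\Pr(\Xi>v)\le e^{-cN\log N}$. Since $\log s!=(1-o(1))s\log N$, a change of measure gives

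$$\Pr(\text{correct on }A)\le\Pr(\Xi>v)+e^v/s!\le e^{-c'N\log N}.$$

There are at most $2^n$ sets $A$ and $O(1)$ blocks. Hence, for every estimator,

$$\Pr(\text{at least }s\text{ rows are correct in some block})\le e^{-c''N\log N}. \tag{21}$$

**From overlap to risk.** Let $P'$ be a draw from the posterior, conditionally independent of $P$ given the data. For any Euclidean target $\Psi(P)$, which may also depend on the data, the Bayes squared error equals $\frac12\mathbb E\|\Psi(P)-\Psi(P')\|^2$. Applying (21) to $P'$ shows that, with probability $1-o(1)$, every block satisfies $\|P_b-P_b'\|_F^2\ge2(1-\epsilon)n$.

For graph recovery, take $\Psi(P)=\Theta_P$. For prediction, take the network outputs at the test inputs, with the averaged squared norm. Expansion (8) applies to $P'$ as well as to $P$, because both have the same joint law with the data. Lemma 1(c) is uniform in $V$, so it applies to $\tau V(P-P')$. In both cases, (20) gives

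$$\|\Psi(P)-\Psi(P')\|^2=\tau^2\sum_b\|P_b-P'_b\|_F^2\,\ell_\star(D_c)+o_P(N\tau^2).$$

The Bayes risk per node is therefore at least

$$\frac{1-\epsilon}{(1+\epsilon)^2}\,\tau^2\,\frac2p\sum_{c=1}^q\frac{\ell_\star(D_c)}{I(D_c)}-o(\tau^2).$$

Let $N\to\infty$, then $\epsilon\to0$, and take the supremum over motifs. ∎

## Appendix D. Proof of Theorem 2

Repeat Appendix C with $I_x(D_c)=2/(1+\epsilon)^2$, omitting the labels from the likelihood ratio. Then (21) holds for estimators that use only features. A union bound over the $e^{o(N\log N)}$ possible bit strings extends it to estimators that also use the additional bits. Draw $P'$ from the posterior given the features and these bits. The last part of Appendix C now gives the lower bound $\kappa_{\rm agn}$.

If the activations are odd, then $\bar a^\alpha=0$ and $J=J^\circ$. Drop the label term from (3), use $I_x$ in (4), and set $Q_w=0$. Appendix B applies with $I_x$ in place of $I$ and $Q^*=0$, since $S\le CI_x$ by (7). It gives the constant $\kappa_{\rm agn}+C\epsilon$. The labels only select $\hat w$, which takes $O(\log N)$ bits.

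For (6), let $\chi(\lambda)=\lambda/(1+\lambda/\sigma^2)$ and $\lambda_c=S(D_c)/I_x(D_c)$. The function $\chi$ is increasing and concave with $\chi(0)=0$, and $2q/(dp)\le1$. Jensen's inequality gives

$$\frac2p\sum_c\frac{S(D_c)}{I(D_c)}=d\sum_c\frac{2}{dp}\chi(\lambda_c)\le d\,\chi(\kappa_{\rm agn}/d)=\frac{d\sigma^2\kappa_{\rm agn}}{d\sigma^2+\kappa_{\rm agn}}.\qquad∎$$

## Appendix E. Proofs of Propositions 1 and 2

The *two-node motif* has $\Theta=\operatorname{diag}(\mu,\nu)$ and $d$ links equal to $E_{12}$. It attains $q=dp/2$.

**Proposition 1.** Every link has $\|D\|_F^2/I(D)\le\mu_+^2$, so $\kappa_{\rm graph}\le2d\mu_+^2$. If $S_*=0$, the two-node motif with $\mu=\nu=\mu_+$ gives equality.

Suppose $S_*>0$. Call a link *simple* if it has one entry and joins isolated nodes. The sensitivity of a unit simple link is continuous in the two diagonal entries, by Assumption 2 and dominated convergence. Its feature information is $1/(\mu\nu)$. Hence there is $\vartheta<1$ such that all simple links have $\|D\|_F^2/I(D)\le\vartheta\mu_+^2$.

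Consider a motif with $e$ base edges, $q_1$ simple links and $q_2$ other links, of which $q_3$ have several entries. At most $2ed$ links touch a non-isolated node, so $q_2\le q_3+2ed$. Summing the degree conditions gives $q_1+q_2+q_3+e\le dp/2$. Therefore $q_1+(1+\frac1{2d})q_2\le dp/2$, and the value of the motif is at most

$$\frac{4\mu_+^2}p(\vartheta q_1+q_2)\le2d\mu_+^2\max\Big\{\vartheta,\frac{2d}{2d+1}\Big\}<2d\mu_+^2 .$$

For analytic activations, $S_*=0$ forces $\sum_\alpha B^\alpha(x)(a^\alpha(x')-a^\alpha(x''))=0$ for all real $x,x',x''$ on the one-node graph. For fixed arguments, this expression is analytic in $w$. Consider weights with one active channel per layer, a first layer $\phi_1(\Theta x)$, and later filters equal to the identity. The expression is then $x'-x''$ times the derivative of $\phi_L\circ\dots\circ\phi_1$ at $\mu_+x$, which is nonzero for some arguments. For those arguments, its zero set in $w$ has measure zero. ∎

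**Proposition 2.** Let $\tilde D$ be $D$ in an eigenbasis of $\Theta$, with eigenvalues $\mu_i$. The derivative of $h(\Theta)$ multiplies $\tilde D_{ij}$ by the divided difference of $h$ at $(\mu_i,\mu_j)$. The input has variance $1/\mu_j$ in direction $j$. Hence

$$I_x(D)=\sum_{i,j}\frac{\tilde D_{ij}^2}{\mu_i\mu_j},\qquad S(D)=\sum_{i,j}\Lambda(\mu_i,\mu_j)\frac{\tilde D_{ij}^2}{\mu_i\mu_j}.$$

Each ratio in (2) is at most the largest termwise ratio, and $2q/p\le d$. The two-node motif attains each resulting maximum. ∎
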